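# An Exact Limit on Weighting by an Estimated Logging Policy in Adaptive Experiments, and a Reversal of the Propensity Score Paradox

Claude

*Autonomous unpublished manuscript*

## Abstract

With i.i.d. samples, inverse probability weighting with an *estimated* propensity score can be efficient when weighting with the true score is not. Kato, Yasui, and McAlinn (2020) left open what happens with dependent samples. This paper studies the question for their *adaptive-fitting*, in which each weight is computed from earlier observations. We prove that if the logging policy is estimated with mean squared error $O(1/t)$, by any method, then weighting is inefficient whenever weighting with the true policy is. For smooth learning algorithms in a logit model, we find the exact trade-off between the accuracy of the estimated policy and the variance of the estimated value. Efficiency is attainable at every slower rate. Sequential maximum likelihood *reverses* the classical paradox: it never improves on the true logging policy and can be worse by an arbitrarily large factor.

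## 1 Introduction

*Off-policy value estimation* (OPVE) uses data collected by one policy to evaluate another. In an *adaptive experiment*, the collecting policy, called the logging policy, changes with past observations. If it was not recorded, it must be estimated. Kato, Yasui, and McAlinn (2020), hereafter KYM, proposed *adaptive-fitting*, which fits the nuisance parameters for period $t$ on the first $t-1$ periods. Their adaptive doubly robust (ADR) estimator is efficient when both the logging policy and the outcome regression are estimated fast enough.

With i.i.d. samples, the outcome regression can be dispensed with. Let $\Psi$ be the semiparametric variance bound. Inverse probability weighting (IPW) with the true policy has asymptotic variance $\Psi+\Delta$, where usually $\Delta>0$. Weighting with a suitably estimated policy (EIPW) removes $\Delta$ (Hirano et al., 2003). This is the *propensity score paradox*. KYM note that the asymptotic behavior of EIPW with dependent samples is unknown.

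We ask how much of $\Delta$ can be removed under adaptive-fitting. Suppose that the estimated policy has mean squared error $\lambda/t$ and that a fraction $v$ of $\Delta$ remains. Our contributions are as follows.

**(I) A lower bound for every estimator of the logging policy.** Under boundedness, overlap, and convergence of the logging policy,
$$v\ge\big(\sqrt{1+\lambda}-\sqrt\lambda\big)^2 .$$
No model is assumed, and the bound is sharp.

**(II) The exact trade-off for an unknown learning algorithm.** In a one-parameter model, for estimators that use past covariates and actions, the boundary of what is possible is
$$\lambda=\frac{1+\sqrt{1+4\kappa}}{2}+\frac{(1-v)^2}{4v},\qquad 0<v\le1 .$$
Here $\kappa$ measures the response of the algorithm to outcome noise, and $\kappa=0$ for i.i.d. samples. We prove the result in every dimension. We also construct an efficient EIPW estimator whose policy error exceeds $t^{-1/2}$ by an arbitrarily slowly growing factor.

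**(III) A reversal of the paradox.** In the same model, maximum likelihood on the full sample gives $v=0$, and the true policy gives $v=1$. Maximum likelihood with adaptive-fitting gives $v=1+2\kappa$.

**Organization of this paper.** Sections 2 and 3 give the setting and background. Sections 4, 5, and 6 present (I), (II), and (III). All proofs are in the appendices.

## 2 Problem setting

The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are i.i.d., with $X_t$ in a Euclidean space. We observe $O_t=(X_t,A_t,Y_t)$, where $Y_t=Y_t(A_t)$. Let
$$\mathcal F_t=\sigma(O_1,\dots,O_t),\qquad \mathcal G_t=\sigma(X_1,A_1,\dots,X_t,A_t).$$
The logging policy $\pi_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, $X_t$, and the current potential outcomes, $A_t$ has law $\pi_t(\cdot|X_t)$.

### 2.1 OPVE with an estimated logging policy

Let $f^*(a,x)=\mathbb E[Y_t(a)|X_t=x]$. For an evaluation function $\pi^{\mathrm e}$, the target is $R=\mathbb E\sum_a\pi^{\mathrm e}(a|X_t)f^*(a,X_t)$. The following assumption holds throughout. It is KYM's Assumptions 1–3, with overlap required for every action.

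**Assumption 1.** The outcomes and $\pi^{\mathrm e}$ are bounded, and $\pi_t$ is bounded below by a positive constant. There is a nonrandom policy $\tilde\pi$ such that $\pi_t(a|x)\to\tilde\pi(a|x)$ in probability for all $(a,x)$.

A *forecaster* is a sequence of $\mathcal F_{t-1}$-measurable policies $\hat g_t$, bounded below by a positive constant. It is *outcome-blind* if $\hat g_t$ is $\mathcal G_{t-1}$-measurable, as is any regression of past actions on past covariates. For a bounded working outcome model $f$, define
$$\widehat R_T(f)=\frac1T\sum_{t=1}^T\left\{\frac{\pi^{\mathrm e}(A_t|X_t)\,(Y_t-f(A_t,X_t))}{\hat g_t(A_t|X_t)}+\sum_a\pi^{\mathrm e}(a|X_t)f(a,X_t)\right\}.$$
This is the ADR estimator with outcome model $f$. The EIPW estimator is $\widehat R_T(0)$.

### 2.2 Notations

For functions of $(a,x)$, let
$$\langle w,w'\rangle=\int\sum_a\tilde\pi(a|x)\,w(a,x)\,w'(a,x)\,dP_X(x),\qquad \|w\|^2=\langle w,w\rangle .$$
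Let $\mathcal H$ be the Hilbert space of $w$ with $\|w\|<\infty$ and $\sum_a\tilde\pi(a|x)w(a,x)=0$. We measure the accuracy of a forecaster by
$$\delta_t=\frac{\hat g_t-\pi_t}{\tilde\pi}\in\mathcal H,\qquad \rho_t^2=\mathbb E\|\delta_t\|^2,\qquad \lambda=\limsup_{t\to\infty}t\rho_t^2 .$$
For random variables, $\|\cdot\|_p$ is the $L^p$ norm, and $O_{L^p}$ and $o_{L^p}$ denote orders in this norm. Constants $C$ may change between occurrences.

## 3 Preliminaries of OPVE

### 3.1 Asymptotic efficiency

The efficient influence function is $\psi=\psi_1+\psi_2$, where
$$\psi_1=\frac{\pi^{\mathrm e}(a|x)(y-f^*(a,x))}{\tilde\pi(a|x)},\qquad \psi_2=\sum_a\pi^{\mathrm e}(a|x)f^*(a,x)-R .$$
Its variance under the policy $\tilde\pi$ is $\Psi$. If $\rho_t\to0$, orthogonality of martingale differences and the martingale central limit theorem (CLT) give
$$\sqrt T\big(\widehat R_T(f^*)-R\big)=T^{-1/2}\sum_{t\le T}\psi(O_t)+o_{L^2}(1)\xrightarrow{d}\mathcal N(0,\Psi).\tag{1}$$

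For a bounded function $h$, define the *imbalance*
$$S_T(h)=\sum_{t\le T}\left\{\frac{h(A_t,X_t)}{\hat g_t(A_t|X_t)}-\sum_ah(a,X_t)\right\}.$$
With $h=\pi^{\mathrm e}(f^*-f)$, we have exactly
$$\widehat R_T(f)=\widehat R_T(f^*)+S_T(h)/T.\tag{2}$$
Statements about $\widehat R_T(f)$ always refer to this $h$. We call $\widehat R_T(f)$ *efficient* if it is asymptotically linear with influence function $\psi$. When $\rho_t\to0$, this is equivalent to $S_T(h)=o_p(\sqrt T)$. Put
$$u_h=\frac h{\tilde\pi}-\sum_ah(a,\cdot)\in\mathcal H,\qquad \Delta(h)=\|u_h\|^2,\qquad V(h)=\limsup_{T\to\infty}\frac{\mathbb ES_T(h)^2}T .$$
If $\hat g_t=\pi_t$, the imbalance is a martingale and $V(h)=\Delta(h)$.

For regular estimators, $V(h)$ is the excess mean squared error. To make this precise, keep the logging algorithm fixed. Multiply the covariate density by $1+b\psi_2/\sqrt T$ and the outcome densities by $1+b\psi_1/\sqrt T$. Call an estimator *regular* if its error, multiplied by $\sqrt T$, has the same limit law under these perturbations for all $b\in\mathbb R$.

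**Proposition 1.** If $\rho_t\to0$, $V(h)<\infty$, and $\widehat R_T(f)$ is regular, then
$$T\,\mathbb E\big(\widehat R_T(f)-R\big)^2=\Psi+\mathbb ES_T(h)^2/T+o(1).$$

### 3.2 Related work

The gain from estimating a propensity score is analyzed by Robins et al. (1994), Hirano et al. (2003), and Henmi and Eguchi (2004). Narita et al. (2019) obtain it for batched bandit data. These papers fit the score on the full sample. For adaptive experiments with known propensities, efficient or near-optimal estimation is studied by Cook et al. (2023), Lee and Ma (2024), and Li and Simchi-Levi (2026). To our knowledge, no earlier work bounds the gain available to an arbitrary sequential estimator of the logging policy.

Several of our ingredients have precedents elsewhere.

- Sequential plug-in estimation can leave the law of cumulative residuals unchanged. This is known for recursive residuals (Brown et al., 1975) and prequential tests (Seillier-Moiseiwitsch et al., 1992). The i.i.d. case of Theorem 5(b) is an instance.
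- Biased coin designs trade balance against predictability by feeding the imbalance back into the assignments (Wei, 1978; Smith, 1984). We apply the same feedback to the weights. Related corrections appear in defensive forecasting (Vovk et al., 2005) and online debiasing (Deshpande et al., 2018).
- Up to normalization, $(1-v)^2/(4v)$ is the large deviation rate for the empirical second moment of an Ornstein–Uhlenbeck process (Bryc and Dembo, 1997).
- The proof of Theorem 2 uses an almost-everywhere prediction bound in the manner of Rissanen (1986), and a filtering bound in the manner of Bobrovsky and Zakai (1976). Our optimal gain is that of a Kalman–Bucy filter.

## 4 A lower bound for adaptive-fitting

**Theorem 1 (Accuracy limits balance).** Let $h$ be bounded with $\Delta(h)>0$. Suppose that $\rho_t^2\le\lambda_T/t$ for $\sqrt T\le t\le T$, where $\lambda_T=o(T)$. Then
$$\frac{\mathbb ES_T(h)^2}{T}\ge(1-o(1))\,\Delta(h)\Big(\sqrt{1+\lambda_T}-\sqrt{\lambda_T}\Big)^2 .$$
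If $\lambda_T$ is bounded, then $S_T(h)/\sqrt T$ does not tend to zero in probability. In particular, if $\lambda<\infty$, then $\widehat R_T(f)$ is not efficient.

The proof is in Appendix B. The forecaster may use the outcomes, and it may know $T$, $h$, and the true logging policy.

**Why the bound holds.** Randomizing the action adds about $\Delta(h)$ to $\mathbb ES_t(h)^2$ in each period. A weight fixed before the action is drawn cannot prevent this. It can only pull the existing imbalance toward zero, and to do so it must differ from the true weight.

**Slower rates.** Suppose that $\rho_t\le ct^{-p}$ with $0<p<1/2$, a mean-square version of the rate that KYM assume. Taking $\lambda_T=c^2T^{1-2p}$ gives
$$cT^{-p}\,\big\|\widehat R_T(f)-\widehat R_T(f^*)\big\|_2\ge(1-o(1))\frac{\sqrt{\Delta(h)}}{2T}.$$

## 5 The exact trade-off for an unknown learning algorithm

A forecaster that does not know the logging policy must also learn it and follow its changes. We show that these costs add to the cost of reducing the imbalance.

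### 5.1 Learning algorithms

Let $g_\vartheta(a|x)\propto\exp(\vartheta^\top\varphi(a,x))$, with bounded features $\varphi$ in $\mathbb R^d$. Write $s_\vartheta=\nabla_\vartheta\log g_\vartheta$, and assume that the Fisher information $J_\vartheta$ is nonsingular. Let $\Theta$ be compact and convex with nonempty interior.

Consider a measurable family of experiments $P_\theta$, indexed by the interior of $\Theta$, with a common covariate law. The outcome law and the logging algorithm may depend on $\theta$.

**Assumption 2.** Under $P_\theta$, we have $\pi_t=g_{\theta_t}$, where $\theta_t\in\Theta$ and
$$\theta_t=\theta+\frac1t\sum_{i<t}\zeta_\theta(O_i)+o_{L^4}(t^{-1/2}).$$
The function $\zeta_\theta$ is bounded, and $\mathbb E[\zeta_\theta(X_t,a,Y_t(a))|X_t]=0$ for every $a$.

This describes an algorithm that plugs a correctly specified, asymptotically linear outcome fit into a smooth policy. The case $\zeta_\theta=0$ includes i.i.d. sampling. Under $P_\theta$, all notation refers to $\tilde\pi=g_\theta$.

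Let $\Sigma_\theta$ be the covariance of $\zeta_\theta(O)$ under the policy $g_\theta$. Let $\kappa_1,\dots,\kappa_d\ge0$ be the eigenvalues of $\Sigma_\theta J_\theta$, and define
$$\Gamma_*(\theta)=\frac{I+(I+4\Sigma_\theta J_\theta)^{1/2}}2,\qquad \lambda_*(\theta)=\operatorname{tr}\Gamma_*(\theta)=\sum_{j=1}^d\frac{1+\sqrt{1+4\kappa_j}}2 .$$

### 5.2 The lower bound

**Theorem 2 (Lower bound on the trade-off).** Under Assumption 2, fix an outcome-blind forecaster that does not depend on $\theta$. For Lebesgue-almost every $\theta$, the following holds under $P_\theta$.

Let $m\ge0$, and let $h_1,\dots,h_m$ be bounded functions with $u_{h_1},\dots,u_{h_m}$ nonzero and orthogonal. If $V(h_j)\le v_j\Delta(h_j)$ with $v_j\in(0,1]$ for each $j$, then
$$\lambda\ge\lambda_*(\theta)+\sum_{j=1}^m\frac{(1-v_j)^2}{4v_j}.\tag{3}$$

The proof is in Appendix C. A null set must be excluded because a forecaster can guess one value of $\theta$.

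Outside this set, $\lambda\ge\lambda_*$, and a forecaster with $\lambda=\lambda_*$ has $V(h)\ge\Delta(h)$ for every $h$. Thus *the most accurate forecasters give no variance reduction for any target*.

### 5.3 Forecasters that attain the bound

Let $\hat\theta^{\mathrm{ml}}_t$ maximize $\sum_{i<t}\log g_\vartheta(A_i|X_i)$ over $\Theta$. Choose:

- a diagonalizable matrix $\Gamma$ whose eigenvalues are real and at least one;
- finitely or countably many functions $h_j$ with $\sum_j\|h_j\|_\infty^2<\infty$;
- numbers $1\le\gamma_t\le1+\log t$.

First, extrapolate the maximum likelihood estimate away from the average of the earlier forecasts. Starting from any $\hat\theta_1\in\Theta$, set
$$\hat\theta_t=\bar\theta_t+\Gamma(\hat\theta^{\mathrm{ml}}_t-\bar\theta_t),\qquad \bar\theta_t=\frac1{t-1}\sum_{i<t}\hat\theta_i .\tag{4}$$

Second, correct for the current imbalance. Let $\mathbf S_t=(S_t(h_j))_j\in\ell^2$. Let $b_t$ be the projection of $\gamma_t\mathbf S_{t-1}/t$ onto the centered ball of radius $c_0t^{-1/3}$, and set
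$$\hat g_t(a|x)=g_{\hat\theta_t}(a|x)+\sum_jb_{t,j}\Big\{h_j(a,x)-g_{\hat\theta_t}(a|x)\sum_{a'}h_j(a',x)\Big\}.\tag{5}$$

The sequence $\hat\theta_t$ is bounded (Appendix D). We can therefore fix $c_0>0$ small enough that $\hat g_t\ge g_{\hat\theta_t}/2$. Then (5) is an outcome-blind forecaster. Define a positive semidefinite operator on $\mathcal H$ by
$$Qw=\sum_j\langle u_{h_j},w\rangle u_{h_j}.$$

**Theorem 3 (Attainment).** Under Assumption 2, use (5) with finitely many $h_j$ and $\gamma_t=1$. For every $\theta$ and bounded $f$,
$$\sqrt T\big(\widehat R_T(f)-R\big)\xrightarrow{d}\mathcal N\big(0,\Psi+V(h)\big).$$
For each fixed bounded $h$, the quantities $\lambda$ and $V(h)$ are limits and are continuous functions of $(\theta,\Sigma_\theta)$. If $\Gamma=\Gamma_*(\theta)$, then
$$V(h)=\langle u_h,(I+2Q)^{-1}u_h\rangle,\qquad \lambda=\lambda_*(\theta)+\operatorname{tr}\{Q^2(I+2Q)^{-1}\}.\tag{6}$$

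**Sharpness of Theorem 2.** An eigenvalue $q$ of $Q$ gives $v=1/(1+2q)$ in its eigendirection. Its cost in (6) is $q^2/(1+2q)=(1-v)^2/(4v)$, so equality holds in (3). Prescribed values $v_j$ for orthogonal targets are obtained by scaling $h_j$ so that $\|u_{h_j}\|^2=(1-v_j)/(2v_j)$.

If $\Gamma_*$ is constant, as with i.i.d. samples and in the example of Section 6, one forecaster attains equality at every $\theta$. If $\Sigma_\theta$ is continuous, a forecaster tuned at $\theta_0$ comes within any given tolerance on a neighborhood of $\theta_0$. Attainment therefore does not rely on the exceptional null set.

**Sharpness of Theorem 1.** If the true $\theta_t$ replaces $\hat\theta_t$ in (5), then (6) holds without the term $\lambda_*$. With one target, this gives $v=(\sqrt{1+\lambda}-\sqrt\lambda)^2$.

Letting $\gamma_t$ grow removes the whole excess variance, for all targets at once.

**Theorem 4 (Efficiency at every slower rate).** Under Assumption 2, use (5) with $\Gamma=I$, $\gamma_t\to\infty$, and functions $h_j$ whose span is dense in the norm $\|\cdot\|$. Then $\rho_t=O(\gamma_t/\sqrt t)$. For every $\theta$ and all bounded $\pi^{\mathrm e}$ and $f$, the estimator $\widehat R_T(f)$ is efficient. In particular, so is the EIPW estimator.

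One may take the $h_j$ to be indicators of an action and a rational box, scaled by $2^{-j}$. This forecaster needs no knowledge of $\theta$, $\Sigma_\theta$, or the covariate law. No smoothness of $f^*$ is required. Since $\gamma_t$ may grow arbitrarily slowly, the threshold $t^{-1/2}$ in Theorem 1 is exact.

## 6 Reversal of the paradox

We now compare two ways of using ordinary logistic regression.

**Theorem 5 (Maximum likelihood).** Under Assumption 2, let $c_h=\langle u_h,s_\theta\rangle\in\mathbb R^d$. In both cases below, $\sqrt T(\widehat R_T(f)-R)$ is asymptotically centered normal.

**(a)** If the full-sample fit $g_{\hat\theta^{\mathrm{ml}}_{T+1}}$ replaces every $\hat g_t$, the asymptotic variance is
$$\Psi+\Delta(h)-c_h^\top J_\theta^{-1}c_h .$$

**(b)** If $\hat g_t=g_{\hat\theta^{\mathrm{ml}}_t}$, then $\lambda=d+\sum_j\kappa_j$, and the asymptotic variance is
$$\Psi+\Delta(h)+2c_h^\top\Sigma_\theta c_h .$$

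Part (a) is the classical formula, so dependence of this kind does not by itself remove the paradox. Part (b) shows that adaptive-fitting removes the gain, and that dependence then adds a loss.

**A two-armed example.** Take two actions, no covariates, and outcome variance $\sigma^2$ on both arms. Let the log-odds of action 1 be $\beta$ times the difference of the two sample means, clipped to an interval $\Theta$. Suppose that $\theta=\beta(f^*(1)-f^*(2))$ is interior to $\Theta$. Expanding the sample means gives Assumption 2 with
$$\zeta_\theta=\pm\beta\,\frac{y-f^*(a)}{g_\theta(a)},\qquad \kappa=\beta^2\sigma^2,$$
where the sign is positive for action 1. Here $\mathcal H$ is one-dimensional, and our results give the following values.

| Policy used in the weights | Error constant $\lambda$ | Asymptotic variance |
|---|---|---|
| True logging policy | $0$ | $\Psi+\Delta$ |
| Full-sample maximum likelihood | not a forecaster | $\Psi$ |
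| Sequential maximum likelihood | $1+\kappa$ | $\Psi+(1+2\kappa)\Delta$ |
| Most accurate forecaster (4) | $\lambda_*$ | $\Psi+\Delta$ |
| Corrected forecaster (5) | $\lambda_*+(1-v)^2/(4v)$ | $\Psi+v\Delta$ |

For $\kappa=2$, sequential maximum likelihood has $\lambda=3$ and excess variance $5\Delta$. At the same accuracy, the smallest possible excess is $(\sqrt2-1)^2\Delta\approx0.17\Delta$.

**Remark (The empirical paradox of KYM).** KYM observed that ADR often outperforms its counterpart with the true logging policy. One possible explanation is that the outcome model is inaccurate in finite samples, so that $\Delta>0$ and the classical gain applies. Theorems 2 and 5 exclude this mechanism, to first order, for optimal and maximum likelihood forecasters under Assumption 2. They do not address KYM's own explanation, which concerns propensities near zero.

## 7 Conclusion

Under adaptive-fitting, variance reduction through an estimated logging policy requires a loss of accuracy in that estimate. We proved this for all convergent logging policies with overlap, and computed the exact loss for smooth learning algorithms in a logit model.

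Theorems 2–5 do not cover discontinuous algorithms such as LinUCB mixed with uniform exploration. Theorem 1 covers them when they converge. Our lower bounds also concern mean-square accuracy: a rate in probability alone would permit rare large corrections.

## Appendix A. Mathematical preliminaries

**Martingale CLT** (Hall and Heyde, 1980). Suppose that the increments of a martingale array are bounded by constants tending to zero, and that their conditional covariances have a sum converging in probability to a constant matrix $\Xi$. Then the terminal value converges in law to $\mathcal N(0,\Xi)$.

**Le Cam's third lemma** (van der Vaart, 1998). Suppose that $(W_T,dP'_T/dP_T)$ converges in law under $P_T$ to $(W,\Lambda)$, with $\mathbb E\Lambda=1$. Then, under $P'_T$, $W_T$ converges to the law $B\mapsto\mathbb E[\mathbf 1_B(W)\Lambda]$.

The next lemma is a standard fact of stochastic approximation (compare Fabian, 1968).

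**Lemma 1.** Let $x_0=0$ and
$$x_t=(I+M/t)x_{t-1}+\epsilon_t+o_{L^2}(t^{-1/2}),$$
where the eigenvalues of $M$ have nonpositive real parts. Suppose that the $\epsilon_t$ are bounded martingale differences whose conditional covariances converge in probability to $\Sigma_\epsilon$. Then $x_T/\sqrt T$ converges in law, with its second moments, to $\mathcal N(0,\Xi)$. The matrix $\Xi$ is the unique solution of
$$\Xi=M\Xi+\Xi M^\top+\Sigma_\epsilon.\tag{7}$$

*Proof.* The products $\Pi_{t,T}=\prod_{i=t+1}^T(I+M/i)$ have norm at most $C(T/t)^{1/4}$. They converge to $\tau^{-M}$ when $t/T\to\tau>0$. Hence $x_T=\sum_t\Pi_{t,T}\epsilon_t+o_{L^2}(\sqrt T)$. Dominated convergence and the martingale CLT give the claim with
$$\Xi=\int_0^1\tau^{-M}\Sigma_\epsilon\tau^{-M^\top}d\tau .$$
Integration by parts gives (7). The solution is unique because the eigenvalues of $M-I/2$ have negative real parts. ∎

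**Lemma 2.** Under Assumption 2,
$$\|\hat\theta^{\mathrm{ml}}_t-\theta\|_4\le Ct^{-1/2},\qquad \hat\theta^{\mathrm{ml}}_t-\theta=J_\theta^{-1}\frac1t\sum_{i<t}s_\theta(A_i,X_i)+O_{L^2}(1/t).$$
The constant $C$ depends on $\theta$ only through $\sup_t\sqrt t\,\|\theta_t-\theta\|_4$.

*Proof.* The Hessian of the log-likelihood depends only on the i.i.d. covariates, and its values at different points of $\Theta$ are comparable. Outside an event of exponentially small probability, the average log-likelihood is therefore uniformly strongly concave on $\Theta$. There, $|\hat\theta^{\mathrm{ml}}_t-\theta|$ is at most a constant times the norm of the average score at $\theta$.

The $i$th score has conditional mean $O(|\theta_i-\theta|)$. Burkholder's and Minkowski's inequalities give the first claim. The maximizer is then interior except with probability $O(t^{-2})$. Expanding the score equation gives the second claim, since the average negative Hessian at $\theta$ is $J_\theta+O_{L^4}(t^{-1/2})$. ∎

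## Appendix B. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Let $N_T=T^{-1/2}\sum_t\psi(O_t)$ and $W_T=S_T(h)/\sqrt T$. The perturbation indexed by $b$ changes $R$ by $b\Psi/\sqrt T+O(1/T)$. Its log-likelihood ratio is $bN_T-b^2\Psi/2+o_p(1)$.

Take any subsequence on which $(N_T,W_T)$ converges in law to some $(N,W)$. Then $N\sim\mathcal N(0,\Psi)$ and $W\in L^2$. By (1), (2), and Le Cam's third lemma, the limit law of the scaled error under the perturbation has mean $\mathbb E[We^{bN-b^2\Psi/2}]$. Regularity makes this constant in $b$, and differentiating at zero gives $\mathbb E[WN]=0$.

The product $N_TW_T$ is uniformly integrable, because $N_T$ is bounded in $L^4$ and $W_T$ in $L^2$. Thus $\mathbb E[N_TW_T]\to0$, and the claim follows from (1) and (2). ∎

The following lemma does not use convergence of $\pi_t$. It holds for any fixed reference policy $\tilde\pi$ that is bounded below.

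**Lemma 3.** Write $S_t=S_t(h)$, $u=u_h$, and $\eta_t^2=\rho_t^2+\mathbb E\|\pi_t-\tilde\pi\|^2$. If $\Phi$ has three bounded derivatives, then
$$\mathbb E\Phi(S_t)-\mathbb E\Phi(S_{t-1})=-\mathbb E\big[\Phi'(S_{t-1})\langle\delta_t,u\rangle\big]+\frac{\|u\|^2}2\,\mathbb E\Phi''(S_{t-1})+r_t,$$
where $|r_t|\le C\big(\|\Phi'\|_\infty\rho_t\eta_t+\|\Phi''\|_\infty\eta_t+\|\Phi'''\|_\infty\big)$.

*Proof.* The increment $D_t=S_t-S_{t-1}$ is bounded. Since $\sum_a(\hat g_t-\pi_t)=0$,
$$\mathbb E[D_t|\mathcal F_{t-1}]=-\langle\delta_t,h/\hat g_t\rangle=-\langle\delta_t,u\rangle+O\big(\|h\|_\infty\|\delta_t\|\,\|\hat g_t-\tilde\pi\|\big).\tag{8}$$
Also,
$$\mathbb E[D_t^2|\mathcal F_{t-1}]=\|u\|^2+O\big(\|\pi_t-\tilde\pi\|+\|\hat g_t-\tilde\pi\|\big).$$
Apply Taylor's formula and the Cauchy–Schwarz inequality. ∎

We apply Lemma 3 to a bounded substitute for the square, $\Phi_\omega(x)=2(1-\cos\omega x)/\omega^2$. It satisfies
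$$0\le\Phi_\omega\le\min(x^2,4/\omega^2),\qquad (\Phi_\omega')^2\le4\Phi_\omega,\qquad \Phi_\omega''=2-\omega^2\Phi_\omega .\tag{9}$$
Its first three derivatives are bounded by $2/\omega$, $2$, and $2\omega$.

**Proof of Theorem 1.** Scale $h$ so that $\|u\|=1$. Let $v=(\sqrt{1+\lambda_T}-\sqrt{\lambda_T})^2$. Then $v+2\sqrt{v\lambda_T}=1$ and $vT\to\infty$. Fix $\varepsilon\in(0,1)$, and put
$$n=\lceil\varepsilon T\rceil,\qquad \omega^2=\frac\varepsilon{vT},\qquad y_t=\mathbb E\Phi_\omega(S_t).$$

For large $T$ and $n<t\le T$, we have $\rho_t/\omega\le1/(2\varepsilon)$. Also $\omega\to0$, and $\eta_t\to0$ uniformly on this range. By Lemma 3 and (9), $|y_t-y_{t-1}|\le C_\varepsilon$ and, uniformly,
$$y_t-y_{t-1}\ge1-\frac{\omega^2y_{t-1}}2-2\sqrt{\frac{y_{t-1}\lambda_T}t}-o(1).$$

Let $\ell_t=(1-\varepsilon)^2v(t-n)$. Whenever $y_{t-1}<\ell_{t-1}$, the right side is at least
$$1-\varepsilon/2-2(1-\varepsilon)\sqrt{v\lambda_T}-o(1)\ \ge\ (1-\varepsilon)v\ \ge\ \ell_t-\ell_{t-1}.$$
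Thus $y_t-\ell_t$ is nonnegative at $t=n$, has bounded steps, and does not decrease while it is negative. It follows that $y_T\ge\ell_T-C_\varepsilon$.

Since $\mathbb ES_T^2\ge y_T$, letting $T\to\infty$ and then $\varepsilon\to0$ proves the inequality. If $\lambda_T$ is bounded, then $y_T/T$ stays away from zero, while $y_T/T\le\mathbb E\min(S_T^2/T,4/\varepsilon)$. This proves the statement in probability. ∎

## Appendix C. Proof of Theorem 2

### C.1 The cost of tracking the algorithm

**Lemma 4.** Fix $\theta$. For any $\mathcal G_{T-1}$-measurable policies $g'_T$, which may depend on $\theta$,
$$\liminf_{T\to\infty}T\,\mathbb E_\theta\big\|(g'_T-\pi_T)/g_\theta\big\|^2\ge\lambda_*(\theta)-d .$$

*Proof.* Reparametrize linearly so that $J_\theta=I$ and $\Sigma_\theta=\operatorname{diag}(\kappa_j)$. Write $\zeta_i=\zeta_\theta(O_i)$ and $z_t=t^{-1}\sum_{i<t}\zeta_i$. The coordinates of $s_\theta$ are orthonormal, and
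$$\langle\pi_T/g_\theta,s_\theta\rangle=z_T+o_{L^2}(T^{-1/2}).$$

Fix $j$ with $\kappa=\kappa_j>0$. Let $x=\sqrt T z_{T,j}$, and let $c>1$ solve $c(c-1)=\kappa$. By Bessel's inequality, it suffices to show that
$$\liminf_T\mathbb E_\theta(x-\hat x)^2\ge c-1\tag{10}$$
for all $\mathcal G_T$-measurable $\hat x$.

*Step 1: linearizing the algorithm.* Fix $\varepsilon\in(0,1)$ and let $n=\lfloor\varepsilon T\rfloor$. Let $P'$ be the experiment that uses $\pi_t$ for $t\le n$ and $g_{\theta+z_t}$ for $n<t\le T$. On $\mathcal F_T$,
$$\mathrm{KL}(P_\theta\|P')\le C\sum_{n<t\le T}\mathbb E_\theta|\theta_t-\theta-z_t|^2\to0 .$$
The $\zeta_i$ are bounded martingale differences under both laws, so $x$ is bounded in $L^4$ under both.

Let $G$ be $\hat x$ clipped to $[-M,M]$. Since $|x-G|\le\max\{|x-\hat x|,(|x|-M)_+\}$, Pinsker's inequality gives
$$\mathbb E_\theta(x-\hat x)^2\ge\mathbb E'(x-G)^2-C/M^2-o(1).\tag{11}$$

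*Step 2: approximate integration by parts.* Put $\sigma_t=s_{\theta+z_t}(A_t,X_t)$ and $\Sigma_i=\mathbb E'[\zeta_i\zeta_i^\top|X_i,A_i]$. Fix $n<i<T$ and condition on $(\mathcal F_{i-1},X_i,A_i)$.

The variable $G$ does not involve $Y_i$. The law of later observations depends on $Y_i$ only through $w=\zeta_i$, by the likelihood factor $\prod_{t>i}g_{\theta+z_t}(A_t|X_t)$. This factor defines a law $P_w$ for every $w\in\mathbb R^d$. Its log-gradient in $w$ is $\sum_{t>i}\sigma_t/t$, a martingale sum under $P_w$. Hence $F(w)=\mathbb E_wG$ satisfies
$$\nabla F(w)=\mathbb E_w\Big[G\sum_{t>i}\frac{\sigma_t}t\Big],\qquad |\nabla^2F(w)|\le CM\sum_{t>i}t^{-2}\le\frac{CM}n .$$

Because $\zeta_i$ is bounded and conditionally centered, the conditional means of $F(\zeta_i)\zeta_i$ and $\Sigma_i\nabla F(\zeta_i)$ both equal $\Sigma_i\nabla F(0)+O(M/n)$. Therefore
$$\mathbb E'\Big[G\Big(\zeta_i-\Sigma_i\sum_{t=i+1}^T\frac{\sigma_t}t\Big)\Big]=O(M/n).\tag{12}$$

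*Step 3: a variable nearly orthogonal to $G$.* Let $H(\tau)=(\tau-\varepsilon)_+^c$, and let $e_j$ be the $j$th unit vector. Define
$$W=T^{-1/2}\sum_{n<i<T}H'(i/T)\,e_j^\top\Big(\zeta_i-\Sigma_i\sum_{t=i+1}^T\frac{\sigma_t}t\Big).$$
By (12), $\mathbb E'[GW]\to0$.

The coefficient of $\sigma_t$ in $W$ is $-T^{-1/2}a_t$, where $a_t=t^{-1}\sum_{n<i<t}H'(i/T)\Sigma_ie_j$. The vector $a_t$ is bounded and predictable. By the martingale law of large numbers, it converges in probability to $\kappa e_jH(\tau)/\tau$ when $t/T\to\tau>0$.

Under $P'$, the martingale differences $\zeta_t$ and $\sigma_t$ are conditionally uncorrelated. Their conditional covariances tend to $\Sigma_\theta$ and $I$. Thus
$$\mathbb E'[xW]\to\kappa H(1),\qquad \mathbb E'W^2\to\kappa\int_0^1\Big(H'(\tau)^2+\kappa\frac{H(\tau)^2}{\tau^2}\Big)d\tau .$$

By Cauchy–Schwarz, $\mathbb E'(x-G)^2\ge(\mathbb E'[(x-G)W])^2/\mathbb E'W^2$. Insert this in (11), and let $T\to\infty$, $M\to\infty$, and $\varepsilon\to0$, in that order. The integral tends to $(c^2+\kappa)/(2c-1)=c$. The resulting bound is $\kappa/c=c-1$, which is (10). ∎

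### C.2 Localization

We may restrict attention to those $\theta$ with $\lambda(\theta)<\infty$. Splitting $S_T(h)$ into its martingale part and the drift in (8) gives
$$\|S_T(h)\|_2\le C\|h\|\Big(\sqrt T+\sum_{t\le T}\rho_t\Big).\tag{13}$$
The norms $\|\cdot\|$ for different $\theta$ are uniformly equivalent. Fix a countable dense set $\mathcal D$ of bounded functions.

By the theorems of Egorov and Lusin, $\{\lambda<\infty\}$ is covered, up to a null set, by countably many compact sets $B$ with these properties:

- The functions $\lambda$, $\lambda_*$, and $V(h)$ for $h\in\mathcal D$ are continuous on $B$.
- The tail suprema defining $\lambda$ and each such $V(h)$ converge uniformly on $B$.
- The quantities $t\rho_t^2$ and $t^2\mathbb E_\theta|\theta_t-\theta|^4$ are bounded uniformly in $t$ and $\theta\in B$.

For almost every $\theta_0\in B$, the set $B_r=B\cap\{|\theta-\theta_0|\le r\}$ has positive measure for all $r>0$. We prove (3) at every such $\theta_0$.

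Draw $\theta$ uniformly from $B_r$ and then run $P_\theta$. Write $\bar{\mathbb E}$ for the joint expectation. Use the fixed reference policy $\tilde\pi=g_{\theta_0}$, and put
$$D(g,g')=\bar{\mathbb E}\|(g-g')/\tilde\pi\|^2 .$$
Let $o_r$ denote a quantity that tends to zero with $r$. The properties of $B$, together with (13), give for every bounded $h$
$$\limsup_t\,tD(\hat g_t,\pi_t)\le\lambda(\theta_0)+o_r,\qquad \limsup_t\frac{\bar{\mathbb E}S_t(h)^2}t\le V_{\theta_0}(h)+o_r .\tag{14}$$

Define $\bar g_t=\bar{\mathbb E}[\pi_t|\mathcal G_{t-1}]$ and $\check g_t=\bar{\mathbb E}[\pi_t|\mathcal G_{t-1},\theta]$. Since $\hat g_t$ is $\mathcal G_{t-1}$-measurable,
$$D(\hat g_t,\pi_t)=D(\check g_t,\pi_t)+D(\bar g_t,\check g_t)+D(\hat g_t,\bar g_t).\tag{15}$$
For a nonnegative sequence, write
$$\operatorname{Av}(a_t)=\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}a_t .$$
This operation is superadditive. By (14), its value on the left side of (15) is at most $\lambda(\theta_0)+o_r$.

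### C.3 Bounding the three terms

**Tracking.** Lemma 4 and Fatou's lemma give
$$\operatorname{Av}D(\check g_t,\pi_t)\ge\lambda_*(\theta_0)-d-o_r .\tag{16}$$

**Learning the limit.** By Lemma 2, $\theta$ can be estimated from $\mathcal G_T$ with mean squared error $O(1/T)$. The Gaussian law maximizes entropy for a given second moment. Hence the mutual information between $\theta$ and $\mathcal G_T$ is at least $\frac d2\log T-C_r$.

Since $X_t$ is independent of $(\theta,\mathcal F_{t-1})$, the chain rule expresses this information as
$$\sum_{t\le T}\bar{\mathbb E}\,\mathrm{KL}\big(\check g_t(\cdot|X_t)\,\|\,\bar g_t(\cdot|X_t)\big).$$
We have $\|\pi_t-\tilde\pi\|_\infty\le C(r+|\theta_t-\theta|)$. By Jensen's and Markov's inequalities, both $\check g_t$ and $\bar g_t$ are at least $(1-Cr)\tilde\pi$, except with probability at most $C_rt^{-2}$. On the exceptional event the divergence is bounded.

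Taylor's formula gives $\mathrm{KL}(p\|q)\le\frac12\sum_a(p_a-q_a)^2/\min(p_a,q_a)$. The information is therefore at most $\frac{1+o_r}2\sum_{t\le T}D(\bar g_t,\check g_t)+C_r$, and
$$\operatorname{Av}D(\bar g_t,\check g_t)\ge d-o_r .\tag{17}$$

**Reducing the imbalance.** Under the joint law and the filtration $(\mathcal G_t)$, the logging policy is $\bar g_t$. Lemma 3 therefore applies with $\bar g_t$ in place of $\pi_t$. By (15), the corresponding quantities satisfy $\rho_t\le Ct^{-1/2}$ and $\eta_t\le Cr+o(1)$.

Fix $j$, scale $h_j$ so that $\|u_{h_j}\|=1$, and write $S_t=S_t(h_j)$. For fixed $\omega>0$, let
$$a_t=\bar{\mathbb E}\big\langle(\hat g_t-\bar g_t)/\tilde\pi,\,u_{h_j}\big\rangle^2,\qquad x_t=\bar{\mathbb E}S_t^2/t,\qquad y_t=\bar{\mathbb E}\Phi_\omega(S_t/\sqrt t).$$
Since $|\Phi_\omega'(x)|\le2|x|$,
$$\bar{\mathbb E}\Phi_\omega(S_{t-1}/\sqrt t)\ge y_{t-1}-x_{t-1}/t .$$
Applying Lemma 3 to $\Phi_\omega(\cdot/\sqrt t)$ now gives
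$$y_t-y_{t-1}\ge\frac{1-(1+\omega^2/2)x_{t-1}-C_\omega r-o(1)}t-2\sqrt{\frac{x_{t-1}a_t}t}.$$

For $q>0$, we have $2\sqrt{x_{t-1}a_t/t}\le qx_{t-1}/t+a_t/q$. Sum over $t$, using (14) and the boundedness of $y_t$. This yields
$$\operatorname{Av}(a_t)\ge q\big\{1-(1+q+\omega^2/2)(v_j+o_r)-C_\omega r\big\}.$$
If $v_j<1$, choose $q=(1-v_j)/(2v_j)$. As $r\to0$ and then $\omega\to0$, the right side tends to $(1-v_j)^2/(4v_j)$. The same bound is trivial if $v_j=1$. By Bessel's inequality,
$$\operatorname{Av}D(\hat g_t,\bar g_t)\ge\sum_j\frac{(1-v_j)^2}{4v_j}-o_r .\tag{18}$$

Adding (16)–(18) and letting $r\to0$ proves (3). ∎

## Appendix D. Proofs of Theorems 3–5

Fix $\theta$. Write $s=s_\theta$, $u_j=u_{h_j}$, and $\zeta_t=\zeta_\theta(O_t)$.

### D.1 Linearization of the forecaster

By (4), $\bar\theta_{t+1}=(I-\Gamma/t)\bar\theta_t+\Gamma\hat\theta^{\mathrm{ml}}_t/t$. The products $\prod_{l=i+1}^t(I-\Gamma/l)$ have norm at most $Ci/t$, so
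$$|\bar\theta_{t+1}-\theta|\le\frac Ct\Big(1+\sum_{i=2}^t|\hat\theta^{\mathrm{ml}}_i-\theta|\Big).$$
Thus $\hat\theta_t$ is bounded, and Lemma 2 gives $\hat\theta_t-\theta=O_{L^4}(t^{-1/2})$. Put $\nu_t=|\hat\theta_t-\theta|+|\theta_t-\theta|$. From (5),
$$\|\hat g_t-\tilde\pi\|_\infty+\|\delta_t\|_\infty\le C(\nu_t+t^{-1/3}),\tag{19}$$
and, uniformly in $(a,x)$,
$$\delta_t=s^\top(\hat\theta_t-\theta_t)+\sum_jb_{t,j}u_j+O(\nu_t^2+\nu_tt^{-1/3}).\tag{20}$$

**Moments of the imbalance.** Let $\mathsf G=(\langle u_i,u_j\rangle)_{ij}$, which is positive semidefinite. By (8), (19), (20), and the boundedness of $\nu_t$,
$$\mathbb E[\mathbf S_t-\mathbf S_{t-1}|\mathcal F_{t-1}]=-\mathsf Gb_t+O_{L^4}(t^{-1/2}).$$
The vector $b_t$ is a nonnegative multiple of $\mathbf S_{t-1}$, so $\mathbf S_{t-1}^\top\mathsf Gb_t\ge0$. The increments of $\mathbf S_t$ are bounded in $\ell^2$. Hence $\mu_t=\mathbb E|\mathbf S_t|^4$ satisfies
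$$\mu_t\le\mu_{t-1}+C\big(\mu_{t-1}^{3/4}t^{-1/2}+\mu_{t-1}^{1/2}+1\big).$$
Induction gives $\mu_t\le Ct^2$. With (20), this proves $\rho_t=O(\gamma_t/\sqrt t)$. It also shows that the projection defining $b_t$ is negligible:
$$\Big|b_t-\frac{\gamma_t\mathbf S_{t-1}}t\Big|\le\frac{|\gamma_t\mathbf S_{t-1}/t|^2}{c_0t^{-1/3}}=O_{L^2}(\gamma_t^2t^{-2/3}).\tag{21}$$

**The linearized imbalance.** For $w\in\mathcal H$, let
$$\xi_t(w)=w(A_t,X_t)-\mathbb E[w(A_t,X_t)|\mathcal F_{t-1}],\qquad L_t(w)=\sum_{i\le t}\{\xi_i(w)-\langle\delta_i,w\rangle\}.$$
Each $L_t$ is a bounded linear map from $\mathcal H$ to $L^2$.

By (19), the martingale increments of $S_t(h)$ and $L_t(u_h)$ differ by $O_{L^2}(\|h\|_\infty t^{-1/3})$. By (8) and (19), their drifts differ by $O_{L^2}(\|h\|_\infty t^{-2/3})$. Therefore
$$\|S_t(h)-L_t(u_h)\|_2\le C\|h\|_\infty t^{1/3}.\tag{22}$$
Combining (20)–(22) with $\gamma_t\le1+\log t$ gives
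$$\delta_t=s^\top(\hat\theta_t-\theta_t)+\frac{\gamma_t}t\sum_jL_{t-1}(u_j)u_j+r_t,\qquad \mathbb E\|r_t\|^2=o(1/t).\tag{23}$$

### D.2 Proof of Theorem 3

Reparametrize linearly so that $J_\theta=I$. This conjugates $\Gamma$ and $\Gamma_*$ by the same matrix. Let $\mathcal U\subset\mathcal H$ be the finite-dimensional span of $u_h$, the $u_j$, and the coordinates of $s$. Identify the restrictions of $L_t$ and $\xi_t$ to $\mathcal U$ with vectors in $\mathcal U$. Let $P:\mathbb R^d\to\mathcal U$ be the isometry $Pe=s^\top e$. Define
$$F_t=\sum_{i\le t}\psi(O_i),\qquad Z_t=\sum_{i\le t}\zeta_i,\qquad U_t=\sum_{i\le t}\big\{\Gamma s(A_i,X_i)+(I-\Gamma)(\hat\theta_i-\theta)-\zeta_i\big\}.$$

Write $\approx$ for equality up to $o_{L^2}(t^{-1/2})$. Assumption 2, Lemma 2, and (4) give
$$\theta_t-\theta\approx Z_{t-1}/t,\qquad \hat\theta_t-\theta_t\approx U_{t-1}/t,\qquad s(A_t,X_t)\approx P^\top\xi_t+Z_{t-1}/t .$$
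By (23), $\delta_t\approx(PU_{t-1}+QL_{t-1})/t$. Consequently,
$$\begin{aligned}U_t-U_{t-1}&\approx\tfrac1t\{(I-\Gamma)U_{t-1}+Z_{t-1}\}+\Gamma P^\top\xi_t-\zeta_t,\\ L_t-L_{t-1}&\approx-\tfrac1t\{PU_{t-1}+QL_{t-1}\}+\xi_t .\end{aligned}$$

Lemma 1 applies to $(F_t,Z_t,U_t,L_t)$, because its drift matrix is block triangular with diagonal blocks $0$, $0$, $I-\Gamma$, and $-Q$. In the limit, $\xi_t$ has covariance $I$ and is uncorrelated with $\psi(O_t)$ and $\zeta_t$.

Write $\Xi_{UL}$, and so on, for the blocks of the limiting covariance. For $G\in\{F,Z\}$, equation (7) reads
$$\Xi_{UG}=(I-\Gamma)\Xi_{UG}+\Xi_{ZG}-\Xi_{ZG},\qquad \Xi_{LG}=-P\Xi_{UG}-Q\Xi_{LG}.$$
Hence $\Xi_{UG}=0$ and $\Xi_{LG}=0$. With (1), (2), and (22), this proves the stated normal limit. It also follows that
$$V(h)=\langle u_h,\Xi_{LL}u_h\rangle,\qquad \lambda=\operatorname{tr}\Xi_{UU}+2\operatorname{tr}(P^\top Q\,\Xi_{LU})+\operatorname{tr}(Q\,\Xi_{LL}Q).$$

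The remaining blocks of (7) are
$$\begin{aligned}\Gamma\Xi_{UU}+\Xi_{UU}\Gamma^\top-\Xi_{UU}&=\Gamma\Gamma^\top+\Sigma_\theta,\\ Q\,\Xi_{LU}+\Xi_{LU}\Gamma^\top&=P(\Gamma^\top-\Xi_{UU}),\\ \Xi_{LL}+Q\,\Xi_{LL}+\Xi_{LL}Q&=I-P\,\Xi_{LU}^\top-\Xi_{LU}P^\top .\end{aligned}\tag{24}$$
Solved in this order, each equation has a unique solution. The matrix $\Gamma_*$ is symmetric in these coordinates and satisfies $\Gamma_*^2-\Gamma_*=\Sigma_\theta$. For $\Gamma=\Gamma_*$, we therefore obtain
$$\Xi_{UU}=\Gamma_*,\qquad \Xi_{LU}=0,\qquad \Xi_{LL}=(I+2Q)^{-1}.$$
This proves (6). If $\theta_t$ replaces $\hat\theta_t$ in (5), the variable $U_t$ is absent, and the same calculation gives (6) without $\lambda_*$.

For continuity, return to the original parametrization and use the coordinates $Z_t$, $U_t$, $L_t(u_j)$, and $L_t(u_h)$. The coefficients of (7) are then continuous in $(\theta,\Sigma_\theta)$, and hence so is its unique solution. ∎

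### D.3 Proof of Theorem 4

The bound on $\rho_t$ was proved in Section D.1. The map $h\mapsto u_h$ is continuous and onto $\mathcal H$, since $u_{\tilde\pi w}=w$ for $w\in\mathcal H$. The $u_j$ therefore have dense span, and $Q$ is injective.

By (23), for every $w\in\mathcal H$,
$$L_t(w)=L_{t-1}\big((I-\gamma_tQ/t)w\big)+\xi_t(w)-\langle e_t,w\rangle,\qquad \mathbb E\|e_t\|^2\le C/t,$$
where $e_t=s^\top(\hat\theta_t-\theta_t)+r_t$.

Choose $t_0$ so that $0\preceq\gamma_tQ/t\preceq I$ for $t>t_0$. Define nonrandom vectors backward by $w_T=u_h$ and $w_{t-1}=(I-\gamma_tQ/t)w_t$. Telescoping gives
$$\|L_T(u_h)\|_2\le C+C\Big(\sum_{t_0<t\le T}\|w_t\|^2\Big)^{1/2}+C\sum_{t_0<t\le T}\frac{\|w_t\|}{\sqrt t}.$$

We have $\|w_t\|\le\|u_h\|$. For each $\tau\in(0,1)$, the sum $\sum_{\tau T<t\le T}\gamma_t/t$ tends to infinity. The spectral theorem and the injectivity of $Q$ then give $\|w_{\lfloor\tau T\rfloor}\|\to0$.

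By dominated convergence, $\|L_T(u_h)\|_2=o(\sqrt T)$. Equations (22), (2), and (1) complete the proof. ∎

### D.4 Proof of Theorem 5

Part (b) is the case $\Gamma=I$, $Q=0$ of Section D.2. There, (24) gives
$$\Xi_{UU}=I+\Sigma_\theta,\qquad \Xi_{LU}=-P\Sigma_\theta,\qquad \Xi_{LL}=I+2P\Sigma_\theta P^\top .$$
Since $P^\top u_h=c_h$, the stated formulas follow. They are invariant under linear reparametrization.

For part (a), let $e=\hat\theta^{\mathrm{ml}}_{T+1}-\theta=O_p(T^{-1/2})$. Uniformly in $(a,x)$,
$$1/g_{\theta+e}=(1-s^\top e)/g_\theta+O(|e|^2).$$
The products $\psi_1(O_t)s(A_t,X_t)$ are bounded martingale differences, so (1) still holds with an $o_p(1)$ remainder. The sample average of $hs/g_\theta$ converges in probability to $c_h$. By Lemma 2, the imbalance in (2) is therefore
$$\sum_{t\le T}w(A_t,X_t)+o_p(\sqrt T),\qquad w=u_h-c_h^\top J_\theta^{-1}s .$$

Because $w\in\mathcal H$ and $\langle w,s\rangle=0$, the conditional mean of $w(A_t,X_t)$ is $O(|\theta_t-\theta|^2)$. These means sum to $O_p(\log T)$. The martingale CLT, applied to $\psi(O_t)+\xi_t(w)$, gives asymptotic variance
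$$\Psi+\|w\|^2=\Psi+\Delta(h)-c_h^\top J_\theta^{-1}c_h .$$
∎
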